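# How Much Must Bob Be Told? Weak and Short Hints in Adversarial Channel Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial hypothesis testing of two finite-dimensional channels with i.i.d. inputs, the receiver can gain from being told the input state. We ask how much he needs to be told. For every pair of channels, quantum hints whose mutual trace distances vanish subexponentially give exactly the single-letter Stein exponent $\min_{\rho,\sigma}D(\mathcal N_1(\rho)\|\mathcal N_2(\sigma))$. Vanishing classical hints give only its regularization, which can be smaller. We then restrict the hint to $M$ classical messages and consider regular pairs, which are open and dense among pairs with a positive informed exponent. The loss against the informed exponent is $\Theta(M^{-2/k})$ if $k\ge1$, and exponentially small if $k=0$. Here $k$ is a dimension determined by a modular orbit at the worst input. Every $k\geq1$ occurs, but $k\le1$ if the outputs of $\mathcal N_2$ commute. In the commuting case with a full-rank worst input, we find the exact leading constant and show that $M$-dimensional quantum hints do not improve it.

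## I. Introduction

A test $0\le T\le I$ for $\omega^{\otimes n}$ against $\tau^{\otimes n}$ has type I error $\operatorname{tr}(I-T)\omega^{\otimes n}$ and type II error $\operatorname{tr}T\tau^{\otimes n}$. If the first is held below any fixed $\varepsilon\in(0,1)$, the best exponent of the second is $D(\omega\|\tau)$. This is Stein's lemma with its strong converse [2].

Hayashi, Cheng and Gao [1] study a channel version. An adversary, Alice, chooses the input, and Bob decides whether it passed through $\mathcal N_1$ or $\mathcal N_2$. In their Setting I a third party, Charlie, tells Bob the input state. In their Setting II Bob is told nothing. Three divergences arise:

$$
D_*=\min_\rho D(\mathcal N_1(\rho)\|\mathcal N_2(\rho)),\qquad D^{\inf}=\min_{\rho,\sigma}D(\mathcal N_1(\rho)\|\mathcal N_2(\sigma)),
$$

$$
D^{\inf,\infty}=\lim_{n\to\infty}\tfrac1nD^{\inf}(\mathcal N_1^{\otimes n}\|\mathcal N_2^{\otimes n}).
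$$

For general inputs, both settings have exponent $D^{\inf,\infty}$ [1], [3]. We therefore consider i.i.d. inputs $\rho^{\otimes n}$, where Charlie matters: Setting I has exponent $D_*$, and Setting II has exponent $D^{\inf,\infty}$. Theorem 1 of [1] gives the latter as $D^{\inf}$, but regularization is needed in general (see [4]–[6] and Example 7). We do not use that formula.

Setting I requires Charlie to transmit a density matrix exactly. We study what happens between the two extremes.

**Setting III: Bob receives a hint.** Charlie knows $\rho$ but not the channel, and he sends Bob a state $\xi_\rho$. Alice knows the protocol and chooses the worst $\rho$.

We first ask *how weak the hint can be*. Suppose all the $\xi_\rho$ are within trace distance $\gamma_n$ of each other. If $\gamma_n\to0$, no measurement of the hint can distinguish two inputs with nonvanishing bias. A classical hint of this kind is indeed useless. A quantum one raises the exponent to exactly $D^{\inf}$, provided $\gamma_n$ decays subexponentially. All three divergences thus appear as steps of one problem.

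| Strength of the hint | Kind | Stein exponent |
|---|---|---|
| $\gamma_n\to0$ | classical | $D^{\inf,\infty}$ |
| $\gamma_n=e^{-o(n)}$, $\ \limsup\gamma_n<1-\varepsilon$ | quantum | $D^{\inf}$ |
| $\liminf\gamma_n>1-\varepsilon$ | either | $D_*$ |

*Table I. Weak hints, for arbitrary pairs of channels (Theorem 1).*

We next ask *how short the hint can be*. For a regular pair, defined in Section III, let $\omega_*,\tau_*$ be the two outputs at the worst input. Consider the observables

$$
\mathcal N_2^\dagger\big(\tau_*^{-(1-it)/2}\,\omega_*\,\tau_*^{-(1+it)/2}\big),\qquad t\in\mathbb R,
$$

as functionals on the directions tangent to the input set at that point. Let $k$ be the dimension of their span. If $k\ge1$, then

$$
\tfrac k2\log_2\tfrac1\delta+O(1)\ \text{ bits}
$$

are necessary and sufficient to come within $\delta$ of $D_*$. Classical channels have $k\le1$ whatever their alphabets, while quantum channels can have any $k$.

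| Regular pair | Loss with $M$ messages |
|---|---|
| $k\ge1$ | $\Theta(M^{-2/k})$ |
| $k=0$ | $O(e^{-cM})$ |
| outputs of $\mathcal N_2$ commute, worst input has full rank | $(2\pi^2v+o(1))M^{-2}$, with $v$ explicit |

*Table II. Short hints (Theorems 4 and 5).*

The closest earlier work is [1] and its sequel [6], which treats twelve games where the jammer's strategy is either fully public or fully secret. The no-hint case of Theorem 1 is essentially known from [3], [6], [7]. To our knowledge, partial hints have not been studied in this problem. Classical work on constrained testing compresses observations [8], [9], and a helper who quantizes the parameter appears in classical estimation [10].

Several tools come from elsewhere. The operators defining $k$ occur in the additivity criterion of Beigi, Rubboli and Tomamichel [11]. Our weak-hint test adapts Sen's tilting of subspaces [12], with Charlie supplying the tilt. Our converse uses Hirschman's inequality in the spirit of [13]. Counting cells along level sets is familiar from Lipschitz optimization [14].

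Section II treats weak hints and Section III treats short hints. Section IV discusses what remains open.

## II. Adversarial Hypothesis Testing with Weak Hints

### A. Preliminary and Results

All spaces are finite-dimensional, $d_A$ and $d$ are the input and output dimensions, and logarithms are natural. For quantum-quantum (QQ) channels, $\mathcal S$ is the set of input states. For classical-quantum (CQ) channels, $\mathcal S$ is the set of input distributions, written as diagonal states, and the channels begin by measuring in that basis. In the CQ case Charlie knows the distribution but not the symbols drawn from it. Put

$$
\omega_\rho=\mathcal N_1(\rho),\quad \tau_\rho=\mathcal N_2(\rho),\quad F(\rho,\sigma)=D(\omega_\rho\|\tau_\sigma),\quad f(\rho)=F(\rho,\rho).
$$

A protocol for $n$ uses consists of a map $\rho\mapsto\xi_\rho\in\mathcal D(\mathcal H_C)$ and a test $T$ on $\mathcal H_C\otimes\mathcal H_B^{\otimes n}$. With $T_\rho=\operatorname{tr}_C[T(\xi_\rho\otimes I)]$, its errors are

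$$
\alpha=\sup_{\rho\in\mathcal S}\operatorname{tr}(I-T_\rho)\omega_\rho^{\otimes n},\qquad \beta=\sup_{\rho\in\mathcal S}\operatorname{tr}T_\rho\tau_\rho^{\otimes n}.
$$

The hint is *classical* if all $\xi_\rho$ are diagonal in one basis. Its *strength* is $\sup_{\rho,\sigma}\frac12\|\xi_\rho-\xi_\sigma\|_1$. The hints and their dimension may depend on $n$.

Fix $\varepsilon\in(0,1)$. A class of protocols *attains* $r$ if, for infinitely many $n$, it contains a protocol with $\alpha\le\varepsilon$ and $\beta\le e^{-nr}$. Its *exponent* is the supremum of such $r$. Our constructions work for all large $n$, so the results also hold with "all large $n$" in this definition. By the strong converse, no exponent exceeds $D_*$.

**Theorem 1 (Stein exponents with weak hints).** *Let $\mathcal N_1,\mathcal N_2$ be any two channels, and allow hints of strength at most $\gamma_n\in[0,1]$.*

1. *If $\gamma_n\to0$, the exponent with classical hints is $D^{\inf,\infty}$.*
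2. *If $\frac1n\log\gamma_n\to0$ and $\limsup\gamma_n<1-\varepsilon$, the exponent with quantum hints is $D^{\inf}$.*
3. *If $\liminf\gamma_n>1-\varepsilon$, the exponent with either kind of hint is $D_*$.*

We use two known facts.

**(F1)** [3, Theorem 1]. Suppose there is no hint and both errors are maximized over all input states on $\mathcal H_A^{\otimes n}$. Then the optimal $-\frac1n\log\beta$ converges to $D^{\inf,\infty}$ for every $\varepsilon\in(0,1)$.

**(F2)** [15]. Every permutation-invariant state on $\mathcal H_A^{\otimes n}$ is at most $(n+1)^{d_A^2}$ times a mixture of i.i.d. states. So, after averaging a test over permutations, a bound on either error for all i.i.d. inputs extends to all inputs at the cost of this factor.

### B. Construction of tests

For $K,U\subseteq\mathcal S$, call $r$ *achievable for* $(K,U)$ if there are $\lambda>0$ and tests $T_n$ such that, for all large $n$,

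$$
\sup_{\rho\in K}\operatorname{tr}(I-T_n)\omega_\rho^{\otimes n}\le e^{-\lambda n},\qquad \sup_{\sigma\in U}\operatorname{tr}T_n\tau_\sigma^{\otimes n}\le e^{-nr}.
$$

Call $K$ *$r$-good* if $r$ is achievable for $(K,K)$. If $r$-good sets cover $\mathcal S$, Charlie can attain $r$ by naming one that contains $\rho$.

Tests $T_1,\dots,T_J$ can be merged. Put $\Sigma=\sum_jT_j$ and $T=\Sigma(\Sigma+\nu)^{-1}$ with $\nu>0$. Operator monotonicity of $x/(x+\nu)$ gives

$$
\frac{T_j}{1+\nu}\le T\le\frac\Sigma\nu\qquad\text{for all }j.\tag{1}
$$

For states $\omega$ and $\kappa>0$, define

$$
\Lambda_t(\omega,\kappa)=\kappa^{-(1-it)/2}\,\omega\,\kappa^{-(1+it)/2}\ge0 .
$$

Note that $\operatorname{tr}\kappa\Lambda_t(\omega,\kappa)=1$.

**Lemma 2.** *Let $b,\mu>0$. Suppose that for each $\rho\in K$ there is a state $\kappa\ge\mu I$ with*

$$
D(\omega_\rho\|\kappa)\ge r+4b,\qquad \operatorname{tr}\tau_\sigma\Lambda_t(\omega_\rho,\kappa)\le e^{b(1+t^2)}\quad(\sigma\in U,\ t\in\mathbb R).
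$$

*Then $r$ is achievable for $(K,U)$.*

*Proof.* Fix $\rho\in K$. Write $\omega=\omega_\rho$, $h=-\operatorname{tr}\omega\log\omega$, $s=-\operatorname{tr}\omega\log\kappa$ and $\eta=b/4$. Let $P$ be the spectral projector of $\omega^{\otimes n}$ for the eigenvalues at least $e^{-n(h+\eta)}$. Let $g$ be the distribution function of a centered Gaussian $Y$ of variance $8nb$. Set

$$
X=-\log\kappa^{\otimes n}-n(s-\eta),\qquad G=g(X).
$$

We use the test $GPG$.

Laplace inversion gives $g(x)=\frac1{2\pi}\int_{\mathbb R}e^{zx/2+nbz^2}z^{-1}\,dt$, where $z=1+it$. We also have $P\le e^{n(h+\eta)}\omega^{\otimes n}$ and $\|\omega^{1/2}\kappa^{-z/2}\tau^{1/2}\|_2^2=\operatorname{tr}\tau\Lambda_t(\omega,\kappa)$. Hence, for $\sigma\in U$ and $nb\ge1$,

$$
\begin{aligned}
\big\|PG(\tau_\sigma^{1/2})^{\otimes n}\big\|_2&\le\frac{e^{-n(s-h-2\eta)/2}}{2\pi}\int e^{nb(1-t^2)}e^{nb(1+t^2)/2}\,dt\\
&\le e^{-n(s-h-2\eta-3b)/2}.
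\end{aligned}
$$

Since $s-h\ge r+4b$, the type II error is at most $e^{-n(r+b/2)}$.

For the type I error, the variable $Z=-\log\omega\geq0$ has mean $h$ and satisfies $\mathbb Ee^Z\le d$ under $\omega$. Chernoff's bound makes $\operatorname{tr}(I-P)\omega^{\otimes n}$ exponentially small, uniformly in $\rho$. Under $\omega^{\otimes n}$, the observable $X$ has mean $n\eta$ and is a sum of $n$ independent variables of range at most $\log(1/\mu)$. Therefore

$$
\operatorname{tr}(I-G)\omega^{\otimes n}\le\Pr[X<n\eta/2]+\Pr[Y>n\eta/2]
$$

is also uniformly exponentially small. With $W=(\omega^{1/2})^{\otimes n}$, we have $\|PGW\|_2\ge\|PW\|_2-\|(I-G)W\|_2$. So the type I error is at most $e^{-\lambda n}$ for large $n$, with $\lambda>0$ independent of $\rho$. Decrease $\lambda$ so that $(d_A^2+1)\lambda<b/2$.

Choose an $e^{-\lambda n}/n$-net of $K$ in trace norm with at most $(3ne^{\lambda n})^{d_A^2}$ points. Merge its tests by (1), with $\nu=e^{-\lambda n}$. For large $n$, the merged test has type I error at most $3e^{-\lambda n}$ on $K$ and type II error at most $e^{-nr}$ on $U$. ∎

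**Lemma 3.** *Let $K\subseteq\mathcal S$ be compact.*

*(a) If $r<\min_Kf$, then finitely many $r$-good sets cover $K$.*

*(b) If $r<\min_{K\times K}F$, then $K$ has a finite cover $\{U_j\}$ with $r$ achievable for each $(K,U_j)$. If in addition the outputs of $\mathcal N_2$ commute with each other, then $K$ is $r$-good.*

*Proof.* For $b>0$ and $\sigma\in K$, put

$$
\kappa_\sigma=e^{-b}\tau_\sigma+(1-e^{-b})I/d,\qquad U_\sigma=\{\sigma'\in K:\tau_{\sigma'}<e^b\kappa_\sigma\}.
$$

Then $U_\sigma$ is a neighborhood of $\sigma$ in $K$. On it, $\operatorname{tr}\tau_{\sigma'}\Lambda_t(\omega,\kappa_\sigma)\le e^b$ for every $\omega$ and $t$.

(a) By compactness and lower semicontinuity, a small $b$ gives $D(\omega_\sigma\|\kappa_\sigma)>r+4b$ for all $\sigma\in K$. Since $D(\cdot\|\kappa_\sigma)$ is continuous, Lemma 2 shows that a neighborhood of $\sigma$ is $r$-good. Take a finite subcover.

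(b) In the same way, a small $b$ gives $D(\omega_\rho\|\kappa_\sigma)>r+4b$ for all $\rho,\sigma\in K$. Apply Lemma 2 to a finite subcover $\{U_{\sigma_j}\}$.

In the commuting case, fix $\rho$ and let $G_j$ be the operator built from $\kappa_{\sigma_j}$ in that lemma. The $G_j$ commute with each other and with every $\tau_\sigma^{\otimes n}$. Thus $G=\prod_jG_j$ satisfies $G\tau_\sigma^{\otimes n}G\le G_j\tau_\sigma^{\otimes n}G_j$ and $I-G\le\sum_j(I-G_j)$. With this $G$, the proof of Lemma 2 works for $(K,K)$. ∎

### C. Proof of Theorem 1

**Part 2.** Let $r<D^{\inf}$. Lemma 3(b) gives a cover $U_1,\dots,U_J$ of $\mathcal S$ and tests $T_1,\dots,T_J$. Each $T_j$ has type I error at most $e^{-\lambda n}$ on all of $\mathcal S$, and type II error at most $e^{-nr}$ on $U_j$.

Put $u=e^{-\lambda n/3}$. Charlie picks $j$ with $\rho\in U_j$ and sends

$$
|\xi_j\rangle=\frac{|0\rangle+u|j\rangle}{\sqrt{1+u^2}}\in\mathbb C^{J+1}.
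$$

Each hint is within trace distance $u$ of $|0\rangle$. The strength is thus at most $2u$, which is below $\gamma_n$ for large $n$. Define

$$
V=\langle0|\otimes I-\frac1u\sum_{j=1}^J\langle j|\otimes(I-T_j).
$$

Then $VV^\dagger=I+\Delta$ with $\Delta=u^{-2}\sum_j(I-T_j)^2$. Bob uses the projector $T=V^\dagger(I+\Delta)^{-1}V$.

Since $V(|\xi_j\rangle\otimes I)=T_j/\sqrt{1+u^2}$, we have $\langle\xi_j|T|\xi_j\rangle\le T_j^2\le T_j$. Hence $\beta\le e^{-nr}$. Since $\langle0|T|0\rangle=(I+\Delta)^{-1}\ge I-\Delta$, we also have

$$
\alpha\le u+Ju^{-2}e^{-\lambda n}=(J+1)u\to0 .
$$

Conversely, fix $\rho,\sigma$ and an admissible protocol. The test $T_\sigma$ accepts $\omega_\rho^{\otimes n}$ with probability at least $1-\varepsilon-\gamma_n$, and accepts $\tau_\sigma^{\otimes n}$ with probability at most $\beta$. The strong converse bounds the exponent by $F(\rho,\sigma)$.

**Part 3.** Let $r<D_*$, and cover $\mathcal S$ by finitely many $r$-good sets using Lemma 3(a). Fix $1-\varepsilon<\gamma<\liminf\gamma_n$. With probability $\gamma$, Charlie names a set containing $\rho$. Otherwise he sends a blank, on which Bob rejects. This hint has strength at most $\gamma$ and attains $r$.

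**Part 1.** The lower bound follows from (F1). For the upper bound, suppose $r>0$ is attained, and fix a small $\eta>0$. By compactness there are $\sigma_1,\dots,\sigma_J\in\mathcal S$ such that every $\sigma\in\mathcal S$ satisfies $\sigma\le e^\eta\sigma_j$ for some $j$.

Fix $\rho$ and define

$$
\mu(y)=\min\{\xi_\rho(y),\xi_{\sigma_1}(y),\dots,\xi_{\sigma_J}(y)\},\qquad \bar T=\sum_y\mu(y)\langle y|T|y\rangle .
$$

Since $\sum_y(\xi_\rho(y)-\mu(y))\le J\gamma_n$, the test $\bar T$ has type I error at most $\varepsilon+J\gamma_n$ at $\rho$. Its type II error is at most $e^{-n(r-\eta)}$ at every $\sigma$.

Apply (F2), and then (F1) with the constant channel $\omega_\rho$ as null hypothesis. The exponent in (F1) does not depend on the error level. So for some $m\ge1/\eta$ there is an $m$-copy test with type I error below $\eta$ at $\rho$ and type II error at most $e^{-m(r-2\eta)}$ at every $\sigma$. The type I bound persists on a neighborhood of $\rho$.

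Run this test on $\lfloor n/m\rfloor$ blocks, and accept if at least a fraction $1-2\eta$ of them accept. The type I error is exponentially small on that neighborhood. A union bound over the sets of accepting blocks gives a type II exponent of at least

$$
r'=(1-2\eta)(r-2\eta)-\eta .
$$

Cover $\mathcal S$ by finitely many such neighborhoods and merge their tests by (1), with $\nu=e^{-\lambda n}$ and $\lambda$ arbitrarily small. Every rate below $r'$ is then achievable for $(\mathcal S,\mathcal S)$. Now (F2) and (F1) give $r'\le D^{\inf,\infty}$. Let $\eta\to0$. ∎

## III. Adversarial Hypothesis Testing with Short Hints

### A. Preliminary and Results

Let $E_M$ and $E_M^{\rm q}$ be the exponents with classical and quantum hints of dimension $M$ and unrestricted strength. Then $E_M\le E_M^{\rm q}\le D_*$. For every pair of channels, Theorem 1 gives $E_1=D^{\inf,\infty}$, and Lemma 3(a) gives $E_M\to D_*$.

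Call the pair *regular* if $f$ has a minimizer $\rho_*$ whose outputs $\omega_*,\tau_*$ are positive definite and, for some $c>0$,

$$
f(\rho)-D_*\ge c\big(\|\rho-\rho_*\|_2^2+\operatorname{tr}Q\rho\big)\qquad(\rho\in\mathcal S).\tag{2}
$$

Here $Q$ projects onto $\ker\rho_*$. When $\rho_*$ has full rank, (2) just says that the Hessian $\mathsf H$ of $f$ at $\rho_*$ is nondegenerate.

Let $\mathcal V$ be the real span of $\mathcal S-\mathcal S$, and let $\mathcal T=\{X\in\mathcal V:QXQ=0\}$. Define

$$
\ell_t(X)=\operatorname{tr}\big[\mathcal N_2(X)\Lambda_t(\omega_*,\tau_*)\big],\qquad k=\dim\operatorname{span}\{\ell_t|_{\mathcal T}:t\in\mathbb R\}.
$$

If $\omega_*$ commutes with $\tau_*$, or if the outputs of $\mathcal N_2$ commute with each other, then $\ell_t$ does not depend on $t$, and $k\le1$.

**Theorem 4 (Loss with $M$ messages).** *For a regular pair there are $c,C>0$ such that, for all $M\ge1$ and $\varepsilon\in(0,1)$,*

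$$
cM^{-2/k}\le D_*-E_M\le CM^{-2/k}\qquad\text{if }k\ge1,
$$

*and $D_*-E_M\le Ce^{-cM}$ if $k=0$.*

**Theorem 5 (Exact constant).** *Suppose the pair is regular, $\rho_*$ has full rank, and the outputs of $\mathcal N_2$ commute with each other. Put*

$$
\ell(X)=\operatorname{tr}[\omega_*\tau_*^{-1}\mathcal N_2(X)],\qquad v=\max\{\ell(X)^2:X\in\mathcal V,\ \mathsf H(X,X)\le1\}.
$$

*Then*

$$
\lim_{M\to\infty}M^2(D_*-E_M)=\lim_{M\to\infty}M^2(D_*-E_M^{\rm q})=2\pi^2v .
$$

If $D_*=0$, all exponents vanish. Outside this case, regularity is generic.

**Proposition 6.** *In fixed dimensions, the regular pairs with $D_*>0$ are open and dense among all pairs with $D_*>0$. This holds for both QQ and CQ channels.*

**Example 7.** Let $\omega>0$ be a real density matrix with no zero entries. Let $\tau=\operatorname{diag}(p_1,\dots,p_d)>0$ be a state whose ratios $p_a/p_b$, $a\ne b$, are all distinct. For $d(d-1)/2\ge\dim\mathcal V$, choose an injective linear map $Y$ from $\mathcal V$ to the purely imaginary Hermitian matrices. With $\bar\rho$ maximally mixed and $Y$ small, define the channels

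$$
\mathcal N_1(\rho)=\omega,\qquad \mathcal N_2(\rho)=\tau+Y(\rho-\bar\rho).
$$

Complex conjugation gives $f(\bar\rho+X)=f(\bar\rho-X)$ for small $X$, so $\bar\rho$ is a minimizer. With $R_s=(\tau+s)^{-1}$, the Hessian is

$$
\mathsf H(X,X)=2\int_0^\infty\operatorname{tr}[\omega R_sY(X)R_sY(X)R_s]\,ds>0\qquad(X\neq0).
$$

The pair is therefore regular. Moreover,

$$
\ell_t(X)=\sum_{a\ne b}\frac{Y(X)_{ba}\,\omega_{ab}}{\sqrt{p_ap_b}}\Big(\frac{p_a}{p_b}\Big)^{it/2}
$$

vanishes for all $t$ only if $X=0$. Hence $k=\dim\mathcal V$, which is $d_A^2-1$ for QQ channels and $d_A-1$ for CQ channels. In particular, every $k\ge1$ occurs.

Since $\mathcal N_1$ is constant, $D^{\inf}=D_*$. For $d_A\ge2$, Theorem 4 gives $D^{\inf,\infty}=E_1<D^{\inf}$, so vanishing quantum hints strictly help. The smallest instance is the binary CQ pair with outputs

$$
\omega=\frac14\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \tau_\pm=\frac14\begin{pmatrix}3&\pm i\\\mp i&1\end{pmatrix}.
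$$

### B. Proof of Theorem 4: the order of the loss

The next lemma bounds what one test can do against two alternatives. We use the probability densities

$$
w_\theta(t)=\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)}\quad(0<\theta<1),\qquad w_0(t)=\frac{\pi}{2(\cosh\pi t+1)}.
$$

**Lemma 8.** *Let $\omega,\tau,\tau'$ be positive definite states and let $c>0$. Suppose that, for infinitely many $n$, a test $T_n$ accepts $\omega^{\otimes n}$ with probability at least $c$ and accepts each of $\tau^{\otimes n},\tau'^{\otimes n}$ with probability at most $e^{-nr}$. Then*

$$
r\le D(\omega\|\tau)+\int w_0(t)\min\{0,\log p(t)\}\,dt,\qquad p(t)=\operatorname{tr}\big[\tau'^{-1}\tau\Lambda_t(\omega,\tau)\tau\big].
$$

*Proof.* The function $\Phi(z)=\operatorname{tr}[T_n(\tau^{z/2}\omega^{1-z/2})^{\otimes n}]$ is entire and bounded on $0\le\operatorname{Re}z\le1$. It satisfies $|\Phi(it)|\le1$. For $z=1+it$, Cauchy–Schwarz gives

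$$
|\Phi(z)|\le\big\|T_n(\tau'^{1/2})^{\otimes n}\big\|_2\,\big\|\tau'^{-1/2}\tau^{z/2}\omega^{1/2}\big\|_2^n\le e^{-nr/2}p(t)^{n/2}.
$$

Using $\tau$ in place of $\tau'$ gives $|\Phi(z)|\le e^{-nr/2}$.

For such a function, Hirschman's inequality [13, Theorem 3.1] states that

$$
\log|\Phi(\theta)|\le\theta\int w_\theta(t)\log|\Phi(1+it)|\,dt .
$$

Take $\theta=s/n$ with $s>0$ fixed. Then

$$
\log|\Phi(\theta)|\le\frac s2\Big(-r+\int w_\theta(t)\min\{0,\log p(t)\}\,dt\Big).\tag{3}
$$

To bound the left side from below, write $D=D(\omega\|\tau)$, $W=(\omega^{1/2})^{\otimes n}$ and $Z=(\tau^{\theta/2}\omega^{(1-\theta)/2})^{\otimes n}$. Then $\Phi(\theta)=\operatorname{tr}T_nZW$. From $\operatorname{tr}\tau^\theta\omega^{1-\theta}=1-\theta D+O(\theta^2)$ we obtain

$$
\|Z\|_2^2\to e^{-sD},\qquad \operatorname{tr}ZW\to e^{-sD/2}.
$$

Hence $\|Z-e^{-sD/2}W\|_2\to0$, and $\liminf|\Phi(\theta)|\ge ce^{-sD/2}$.

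The function $\log p$ is bounded, and $w_\theta\to w_0$ in $L^1$. Let $n\to\infty$ in (3), divide by $s/2$, and let $s\to\infty$. ∎

*Proof of Theorem 4.* Constants below depend only on the channels. For Hermitian $A,B$ we have $\|e^{itA}-e^{itB}\|\le|t|\|A-B\|$. So near $\rho_*$, the map $\rho\mapsto\Lambda_t(\omega_\rho,\tau_\rho)$ is Lipschitz with constant $C(1+|t|)$. This gives

$$
\big|\operatorname{tr}\tau_\sigma\Lambda_t(\omega_\rho,\tau_\rho)-1-\ell_t(\sigma-\rho)\big|\le C(1+|t|)\,\|\rho-\rho_*\|_2\,\|\sigma-\rho\|_2 .\tag{4}
$$

Decompose $\mathcal V=\mathcal T_0\oplus\mathcal T_1\oplus\mathcal T^\perp$ orthogonally, where $\mathcal T_0$ is the common kernel of the $\ell_t$ in $\mathcal T$. Then $\dim\mathcal T_1=k$, and the seminorm

$$
|X|_*=\int w_0(t)|\ell_t(X)|\,dt
$$

is a norm on $\mathcal T_1$.

**Step 1: lower bound on the loss, for $k\geq1$.** Write a small $X\in\mathcal T$ in blocks with respect to $I-Q$ and $Q$, with upper blocks $X_0,X_1$. Add $X_1^\dagger(\rho_*+X_0)^{-1}X_1$ to the lower right block of $\rho_*+X$, and normalize. This gives an input

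$$
\rho_X=\rho_*+X+O(\|X\|_2^2).
$$

Both signs of $X$ are allowed, so the derivative of $f$ at $\rho_*$ vanishes on $\mathcal T$. Hence $f(\rho_X)\le D_*+C\|X\|_2^2$.

For small $h$, choose $M+1$ points in the radius-$h$ ball of $\mathcal T_1$, at mutual $|\cdot|_*$-distance at least $chM^{-1/k}$. Consider the corresponding inputs, and suppose a rate larger than $r$ is attained.

For each of these inputs $\rho$, some message $y$ contributes at least $(1-\varepsilon)/M$ to the probability of correct acceptance. The test $\langle y|T|y\rangle$ then accepts $\omega_\rho^{\otimes n}$ with at least this probability. It accepts $\tau_\rho^{\otimes n}$ with probability at most $M\beta/(1-\varepsilon)$, which is at most $e^{-nr}$ for large $n$. By the pigeonhole principle, two fixed inputs $\rho,\sigma$ share such a message for infinitely many $n$.

Apply Lemma 8 to $(\omega_\rho,\tau_\rho,\tau_\sigma)$. Expanding $\tau_\sigma^{-1}$ around $\tau_\rho^{-1}$ and using (4) gives

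$$
\log p(t)\le p(t)-1\le-\ell_t(\sigma-\rho)+C(1+|t|)h^2 .
$$

Therefore

$$
r\le D_*+Ch^2-\int w_0(t)\max\{0,\ell_t(\sigma-\rho)\}\,dt .
$$

Exchange $\rho$ and $\sigma$ and average the two bounds:

$$
r\le D_*+Ch^2-\tfrac12|\sigma-\rho|_*\le D_*+C'h^2-\tfrac c2hM^{-1/k}.
$$

Taking $h$ to be a small constant times $M^{-1/k}$ proves the lower bound.

**Step 2: upper bound on the loss.** Let $K_\eta=\{\rho:f(\rho)\le D_*+\eta\}$ for $\eta\le\eta_0$, where $\eta_0<1$ is small and fixed. For $\rho\in K_\eta$, (2) shows that the three components of $\rho-\rho_*$ have sizes $O(\sqrt\eta)$, $O(\sqrt\eta)$ and $O(\eta)$. For the last component we use that $X\mapsto QXQ$ is injective on $\mathcal T^\perp$ and that $\|Q\rho Q\|_2\le\operatorname{tr}Q\rho$.

Cut $K_\eta$ into cells whose diameters in these components are at most $\zeta\sqrt\eta$, $\zeta\eta$ and $\zeta\eta$. For fixed $\zeta$, this takes $O(\eta^{-k/2})$ cells. If $\rho,\sigma$ lie in one cell, (4) gives

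$$
\operatorname{tr}\tau_\sigma\Lambda_t(\omega_\rho,\tau_\rho)\le1+C\zeta\eta(1+|t|)\le e^{\eta(1+t^2)/8},
$$

once $\zeta$ is small, independently of $\eta$.

Apply Lemma 2 with $\kappa=\tau_\rho$ and $b=\eta/8$. Each cell is $(D_*-\eta/2)$-good, and its part outside $K_{\eta/2}$ is $D_*$-good.

The closure of $\mathcal S\setminus K_{\eta_0/2}$ does not contain $\rho_*$, so Lemma 3(a) covers it by finitely many $D_*$-good sets. Summing over $\eta=2\delta,4\delta,\ldots$ up to $\eta_0$, we find for small $\delta$ and $k\geq1$ that

$$
\mathcal S\setminus K_\delta\ \text{ is covered by at most }C\delta^{-k/2}\text{ sets that are }D_*\text{-good}.\tag{5}
$$

For $k=0$ the count is $C\log(1/\delta)$. Adding the cells of $K_\delta$, we attain $D_*-\delta/2$ with $O(\delta^{-k/2})$ messages if $k\ge1$, and with $O(\log(1/\delta))$ messages if $k=0$. This proves the upper bounds for large $M$. Since $E_M\ge0$, enlarging $C$ covers all $M$. ∎

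### C. Proof of Theorem 5: commuting outputs

If $\ell=0$, then $k=0$ and Theorem 4 applies. Assume $\ell\ne0$ and put $a=1/(2v)$. We must show that both limits equal $\pi^2/a$.

The derivative of $f$ vanishes at $\rho_*$, so

$$
F(\rho_*+x,\rho_*+y)=D_*-\ell(y-x)+q(x,y)+O(\|x\|_2^3+\|y\|_2^3).\tag{6}
$$

Here $q$ is a quadratic form on $\mathcal V\oplus\mathcal V$. It is nonnegative by joint convexity, and $q(x,x)=\frac12\mathsf H(x,x)$. Let $x_0$ minimize $q(x,x)$ subject to $\ell(x)=1$. The minimum is $a$.

**Step 1: a classical protocol.** Let $\langle\cdot,\cdot\rangle_q$ be the bilinear form of $q$. Optimality of $x_0$ gives $\langle(x_0,x_0),(x,x)\rangle_q=a\ell(x)$. Put $\psi(y)=2\langle(x_0,x_0),(0,y)\rangle_q$. Expanding $q\ge0$ at the point $(x,y)-\ell(x)(x_0,x_0)$ gives

$$
q(x,y)\ge a\ell(x)^2+\ell(x)\psi(y-x).\tag{7}
$$

Charlie will quantize the single number $\phi(x)=\ell(x)(1-\psi(x))$. It satisfies

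$$
\phi(y)-\phi(x)=\ell(y-x)(1-\psi(y))-\ell(x)\psi(y-x).\tag{8}
$$

Fix $L>1$ and $0<\lambda<1$, and let $\delta\to0$. Cover $K_{L\delta}$ by compact cells on each of which $\arctan(\sqrt{a/\delta}\,\phi)$ varies by at most $\lambda\sqrt{a\delta}$. This takes at most $\pi/(\lambda\sqrt{a\delta})+1$ cells.

For two inputs $\rho_*+x$ and $\rho_*+y$ in one cell, we have $x,y=O(\sqrt\delta)$ and

$$
|\phi(y)-\phi(x)|\le(\lambda+o(1))\big(\delta+a\phi(x)^2\big).
$$

By (8), $\ell(y-x)=O(\delta)$. Combining (6)–(8), we get for small $\delta$

$$
F(\rho_*+x,\rho_*+y)\ge D_*-\big(\phi(y)-\phi(x)\big)+a\phi(x)^2-O(\delta^{3/2})>D_*-\delta .
$$

By Lemma 3(b), each cell is $(D_*-\delta)$-good. By (5), the remaining inputs need at most $C(L\delta)^{-1/2}$ messages, with $C$ independent of $L$. Hence

$$
\limsup_{M\to\infty}M^2(D_*-E_M)\le\Big(\frac{\pi}{\lambda\sqrt a}+\frac C{\sqrt L}\Big)^2 .
$$

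Let $\lambda\to1$ and $L\to\infty$.

**Step 2: a converse for quantum hints.** Fix $0<s<\vartheta<\pi$ and put $\delta=s^2/(aM^2)$. For $j=0,\dots,M$, define

$$
u_j=\sqrt{\delta/a}\,\tan\big(\vartheta(j/M-\tfrac12)\big),\qquad\rho_j=\rho_*+u_jx_0 .
$$

These are valid inputs for large $M$. Uniformly in $i$,

$$
u_{i+1}-u_i=(\vartheta/s+o(1))(\delta+au_i^2),\qquad f(\rho_i)=D_*+au_i^2+o(\delta).
$$

So for large $M$ and all $i<j$, the mean value theorem gives

$$
F(\rho_i,\rho_j)=f(\rho_i)-(1+o(1))(u_j-u_i)\le D_*-\delta.\tag{9}
$$

Fix such an $M$, and suppose $M$-dimensional hints attain a rate above $D_*-\delta$. Write $\xi_j=\xi_{\rho_j}$, and define operators $0\le A_i\le I$ on $\mathbb C^M$ by

$$
A_i=\operatorname{tr}_{B^n}\big[T(I\otimes\omega_{\rho_i}^{\otimes n})\big].
$$

Then $\operatorname{tr}A_i\xi_i\ge1-\varepsilon$. For $i<j$, (9) and the strong converse applied to $T_{\rho_j}$ give $\operatorname{tr}A_i\xi_j\to0$ as $n\to\infty$.

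Pass to a subsequence along which all $A_i$ and $\xi_j$ converge. In the limit, $\ker A_i$ contains the support of $\xi_j$ for every $j>i$, but not the support of $\xi_i$. The subspaces $\sum_{j\ge i}\operatorname{supp}\xi_j$, for $i=M,\dots,0$, thus form a strictly increasing chain of $M+1$ nonzero subspaces of $\mathbb C^M$. This is impossible.

Hence $M^2(D_*-E_M^{\rm q})\ge s^2/a$ for large $M$. Letting $s\to\pi$ and using $E_M\le E^{\rm q}_M$ completes the proof. ∎

### D. Proof of Proposition 6: regularity is generic

Let $\rho_*$ be a minimizer with positive definite outputs. Let $\Gamma$ be the Hermitian matrix representing the derivative of $f$ there, normalized by $\operatorname{tr}\Gamma\rho_*=0$ and taken diagonal in the CQ case. Optimality gives $\Gamma\ge0$ and $\Gamma\rho_*=0$. We claim that (2) is equivalent to the following two conditions.

- **(R1)** $\operatorname{rank}\Gamma+\operatorname{rank}\rho_*=d_A$.
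- **(R2)** $\mathsf H$ is positive definite on $\mathcal F=\{X\in\mathcal V:QX=0\}$.

Differentiating (2) along segments from $\rho_*$ gives $\Gamma\ge cQ$, hence (R1). Restricting (2) to the directions in $\mathcal F$ gives (R2).

Conversely, let $X=\rho-\rho_*$. By (R1), $\operatorname{tr}\Gamma\rho\ge c\operatorname{tr}Q\rho$, and we always have $\operatorname{tr}Q\rho\ge\|QX\|_2^2$. By (R2) and $\mathsf H\ge0$, the form $\|QX\|_2^2+\mathsf H(X,X)$ is positive definite on $\mathcal V$. Taylor's formula gives (2) near $\rho_*$, and convexity extends it to $\mathcal S$.

**Openness.** After a small perturbation of a regular pair, every minimizer is close to $\rho_*$, by lower semicontinuity and uniqueness. So the two ranks in (R1) cannot drop. Their sum is at most $d_A$, so neither changes. Then $Q$ and $\mathsf H$ change only slightly, and (R2) persists.

**Density.** First perturb both channels to have positive definite Choi matrices, keeping $D_*>0$. Choose a minimizer $\rho_*$ of least rank. With $L$ and $R$ denoting left and right multiplication, we have [16]

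$$
D(\omega\|\tau)=\int_0^\infty\big\langle\omega-\tau,(L_\tau+sR_\omega)^{-1}(\omega-\tau)\big\rangle\frac{ds}{(1+s)^2}.
$$

Along a line $\rho_*+uX$, the inner product has the form $\langle z_u,A_u^{-1}z_u\rangle$, where $z_u$ and $A_u>0$ are affine in $u$. Its second derivative at $0$ is

$$
2\big\|A_0^{-1/2}(z'-A'A_0^{-1}z_0)\big\|^2 .
$$

If this vanishes, then $z_u=A_uA_0^{-1}z_0$, and the inner product is affine in $u$.

Now suppose $\mathsf H(X,X)=0$ for a nonzero $X\in\mathcal F$. Then $f$ is affine on the segment of $\mathcal S$ through $\rho_*$ in direction $X$. It has an interior minimum there, so it is constant. An endpoint is then a minimizer of lower rank, a contradiction. Thus (R2) holds.

Since $\omega_*\ne\tau_*$, the traceless part $Z$ of $\log\omega_*-\log\tau_*$ is nonzero. Replace $\mathcal N_1$ by the channel $\mathcal N_1+s\operatorname{tr}(Q\,\cdot)Z$, with $s>0$ small. This leaves $f$ unchanged on inputs with $Q\rho=0$, and it adds $s\|Z\|_2^2Q$ to $\Gamma$. By convexity $\rho_*$ is still a minimizer, and now both (R1) and (R2) hold. ∎

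## IV. Discussions

Both answers come from the obstruction in Lemma 8. Classically, when two inputs near $\rho_*$ share a test, the first-order loss depends on one linear functional of their difference. In the quantum case it depends on the whole modular orbit $\{\ell_t\}$, so a classical message has to resolve $k$ coordinates. A weak quantum hint removes the obstruction in another way: it places the alternatives in linearly independent subspaces while barely moving the null hypothesis.

This second effect is fragile. Suppose $\xi_\rho\le e^{o(n)}\xi_\sigma$ uniformly in $\rho,\sigma$, as happens when a hint of fixed dimension passes through fixed depolarizing noise. Then $T_\rho$ can serve as $\bar T$ in the proof of Theorem 1, Part 1, and the exponent returns to $D^{\inf,\infty}$.

Three questions remain open.

1. Does $M^{2/k}(D_*-E_M)$ converge for all regular pairs with $k\ge1$?
2. Can quantum hints of dimension $M$ improve the order $M^{-2/k}$ when $k\ge2$?
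3. What is the exponent with classical hints of fixed strength $0<\gamma<1-\varepsilon$?

## References

[1] M. Hayashi, H.-C. Cheng, and L. Gao, "Adversarial hypothesis testing for quantum channels," arXiv preprint, January 2026.

[2] F. Hiai and D. Petz, *Commun. Math. Phys.* 143, 99 (1991); T. Ogawa and H. Nagaoka, *IEEE Trans. Inf. Theory* 46, 2428 (2000).

[3] K. Fang, H. Fawzi, and O. Fawzi, "Adversarial quantum channel discrimination," arXiv:2506.03060.

[4] M. Berta, F. G. S. L. Brandão, and C. Hirche, "On composite quantum hypothesis testing," *Commun. Math. Phys.* 385, 55 (2021).

[5] M. Mosonyi, Z. Szilágyi, and M. Weiner, "On the error exponents of binary state discrimination with composite hypotheses," arXiv:2011.04645.

[6] K. Fang, M. X. Cao, H.-C. Cheng, L. Gao, and M. Hayashi, "Minimax games for quantum channel discrimination," arXiv:2609.09839.

[7] L. Lami, "Generalised quantum Sanov theorem revisited," arXiv:2510.06340.

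[8] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory* 32 (1986).

[9] R. Gupta and A. O. Hero, "High-rate vector quantization for detection," *IEEE Trans. Inf. Theory* 49 (2003).

[10] M. Wetterwald, O. Shayevitz, and M. Wigger, "Estimation with quantized parameter side-information," arXiv:2610.11960.

[11] S. Beigi, R. Rubboli, and M. Tomamichel, "Additivity of quantum relative entropies as a single-copy criterion," arXiv:2507.05696.

[12] P. Sen, "Unions, intersections and a one-shot quantum joint typicality lemma," *Sādhanā* 46 (2021).

[13] D. Sutter, M. Berta, and M. Tomamichel, "Multivariate trace inequalities," *Commun. Math. Phys.* 352 (2017).

[14] P. Hansen, B. Jaumard, and S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm," *Math. Oper. Res.* 16 (1991).

[15] M. Christandl, R. König, and R. Renner, "Postselection technique for quantum channels with applications to quantum cryptography," *Phys. Rev. Lett.* 102, 020504 (2009).

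[16] A. Lesniewski and M. B. Ruskai, "Monotone Riemannian metrics and relative entropy on noncommutative probability spaces," *J. Math. Phys.* 40 (1999).
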